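# From Greedy Merges to Final Clusterings: The Worst-Case Approximation Ratio of Ward's Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Ward's method builds a hierarchical clustering by repeatedly making the merge that raises the $k$-means cost least. Each step is optimal, but the resulting clustering need not be. We determine the worst-case loss up to a constant factor. On $n$ distinct points with arbitrary weights, in any dimension, Ward's $k$-clustering costs $O((n-k)^\alpha)$ times the optimum, where $\alpha=\log_2(3/2)\approx0.585$. This matches the exponent in the lower bound of Großwendt, Röglin and Schmidt, and the worst-case ratio is $\Theta(n^\alpha)$. In each fixed dimension $d$ we prove a ratio of $O_d(k^\alpha)$, independent of $n$, and show that no smaller exponent works for all $d$. Both results extend to tight trade-offs when the method may keep extra clusters. The proof marks one random point in each final cluster. The clusters containing these points keep almost all others away from the optimal centers, which makes a fractional power of the cluster cost nearly subadditive.

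## 1 Introduction

Agglomerative clustering starts from single points and joins two clusters at a time. Ward's method (Ward, 1963) chooses the pair whose union increases the within-cluster sum of squares least. It is the natural greedy algorithm for hierarchical $k$-means and a standard tool in data analysis. One run supplies a clustering for every number of clusters.

The cost of one merge has an exact formula, but its later consequences are harder to control. A cheap merge can move a centroid away from every optimal center. The next merge involving that cluster is then more expensive, and the effect can repeat. Großwendt, Röglin and Schmidt (2019) used this effect to build instances in $\mathbb R^d$ with $k=2^d$ and approximation ratio $\Omega((3/2)^d)$. Their upper bounds require either well-separated optimal clusters or one-dimensional data. To our knowledge, no upper bound for general inputs has been published. This leaves a basic question:

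> *How far from optimal can a sequence of optimal merges end?*

We show that their growth rate is the worst possible. Up to one overall constant, the cost grows by at most a factor $3/2$ each time the number of clusters in excess of $k$ is halved. We need no assumption on separation, dimension, weights or tie-breaking.

**Contributions**

1. **The worst-case ratio in arbitrary dimension.** With $k+j$ clusters, Ward's method costs $O\big(((n-k)/(j+1))^\alpha\big)$ times the optimal $k$-means cost (Theorem 6). This follows from a tail bound on the merge costs (Theorem 5).

2. **A bound independent of the number of points.** In fixed dimension, the ratio is $O_d\big((1+k/(j+1))^\alpha\big)$ (Theorem 8).

3. **Matching instances in low dimension.** The ratio $\Theta(n^\alpha)$ is attained already in dimension $O(\log\log n)$, and fixed dimensions give exponents arbitrarily close to $\alpha$ (Theorem 9 and Corollary 10).

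## 2 Related Work

Three lines of work bear on these results.

**Ward's method.** The closest work is Großwendt et al. (2019). Besides the lower bound above, they prove a 2-approximation under center separation or center proximity, and a constant ratio on the line. Our lower bound keeps their arrangement of light and heavy points and their growth factor $3/2$. Its new element is the reuse of coordinates across scales. Balcan, Liang and Gupta (2014) show that Ward's method can miss a strictly separated target clustering. Bateni et al. (2025) exploit the geometry of Ward's linkage in low dimension to obtain parallel algorithms.

**Other hierarchies.** Dasgupta and Long (2005) study guarantees that hold at every level of a hierarchy. Lin et al. (2010) obtain constant ratios for hierarchical $k$-means by a different algorithm, so the polynomial loss found here is not forced by the requirement that clusterings be nested. For complete linkage and the diameter objective, bounds with exponent $\log_2 3$ appear in Arutyunova et al. (2021) and Dasgupta and Laber (2024). They rest on an elementary power inequality of the same kind as our Lemma 3.

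**Analytic tools.** Lemma 1 has the form of a dual constraint for facility location (Jain and Vazirani, 2001). The fixed-dimension argument uses a moment estimate in the style of von Bahr and Esseen (1965), exponential grids around centers as in Har-Peled and Mazumdar (2004), and farthest-first traversal (Gonzalez, 1985). We prove the versions that we need.

## 3 Merge Costs and Reference Centers

We first fix the algorithm, the solution it is compared with, and two functions that record its progress.

**Clusters and merges.** An instance is a set $X\subset\mathbb R^d$ of $n$ distinct points with weights $w_x>0$. An integer weight represents repeated observations, which the method would first merge at no cost. A cluster $A\subseteq X$ has total weight $w_A$, centroid $\mu_A$, and cost $c(A)=\sum_{x\in A}w_x\|x-\mu_A\|^2$. Merging two disjoint clusters costs

$$
\Delta(A,B)=c(A\cup B)-c(A)-c(B)=\frac{w_Aw_B}{w_A+w_B}\|\mu_A-\mu_B\|^2. \tag{1}
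$$

Ward's method always merges a pair minimizing $\Delta$, with ties broken arbitrarily. The update formula of Lance and Williams (1967) is

$$
\Delta(A\cup B,E)=\frac{(w_A+w_E)\Delta(A,E)+(w_B+w_E)\Delta(B,E)-w_E\Delta(A,B)}{w_A+w_B+w_E}. \tag{2}
$$

By (2), immediately after a merge of cost $t$ every pair has $\Delta\ge t$. The merge costs therefore satisfy $0<t_1\le\dots\le t_{n-1}$. The clustering with $k$ clusters costs $\mathrm{Ward}_k=\sum_{i\le n-k}t_i$. We compare it with

$$
\mathrm{OPT}_k=\min_{|Z|=k}\ \sum_{x\in X}w_x\min_{z\in Z}\|x-z\|^2 .
$$

For example, place weights $100,1,1,100$ at $-5,-2,2,5$. Centers at $\pm5$ give $\mathrm{OPT}_2\le18$. Ward's method first joins the two light points at cost $8$. Their centroid is far from both centers, and the next merge costs more than $49$.

**The reference solution.** Fix $1\le k<n$ and an optimal set $Z$ of $k$ centers. Put $\Phi=\mathrm{OPT}_k>0$, and let $z_x$ be a center nearest to $x$. Define

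$$
o(A)=\sum_{x\in A}w_x\|x-z_x\|^2,\qquad h(A)=c(A)+o(A),
$$

$$
u_A(z)=w_A\|\mu_A-z\|^2,\qquad u(A)=\min_{z\in Z}u_A(z).
$$

The triangle inequality in weighted $\ell_2$ gives

$$
u(A)\le\sum_{x\in A}w_x\|\mu_A-z_x\|^2\le\Big(\sqrt{c(A)}+\sqrt{o(A)}\Big)^2\le2h(A). \tag{3}
$$

**Merge cost as time.** Let $\mathcal P_s$ be the partition after all merges of cost at most $s$. Distinct clusters of $\mathcal P_s$ have $\Delta>s$. Let $\mathcal P^*$ be Ward's $k$-clustering, whose members we call *final clusters*, and put $T=t_{n-k}$. Distinct final clusters have $\Delta\ge T$, and $\mathcal P_s$ refines $\mathcal P^*$ for $s<T$. Define

$$
S(s)=\#\{i\le n-k:t_i>s\}=(|\mathcal P_s|-k)_+,\qquad G(s)=\Phi+\int_0^sS(t)\,dt.
$$

Thus $S$ counts excess clusters, and $G(s)=\Phi+\sum_{i\le n-k}\min\{t_i,s\}$. The ratio $G(s)/s$ is decreasing and is at least $S(s)$. For $s<T$ and integers $0\le j<n-k$,

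$$
\sum_{A\in\mathcal P_s}h(A)=G(s)-sS(s),\qquad
\sum_{F\in\mathcal P^*}h(F)=G(T),\qquad
\mathrm{Ward}_{k+j}=\int_0^\infty(S(t)-j)_+\,dt. \tag{4}
$$

Throughout, $\gamma=\log_32$ and $\alpha=1/\gamma-1=\log_2(3/2)$. The letter $C$ denotes an absolute constant, and $C_d$ a constant depending only on $d$. Their values may change between occurrences.

## 4 The Local Coverage Constraint

Greedy merging limits how many clusters can be close to one point. Call $(1-u_A(z)/s)_+$ the *coverage* of $z$ by $A$ at time $s$.

**Lemma 1 (Total coverage).** *If all pairs in a family $\mathcal Q$ of clusters have $\Delta\ge s$, then every $z\in\mathbb R^d$ satisfies*

$$
\sum_{A\in\mathcal Q}\big(1-u_A(z)/s\big)_+\le1 .
$$

Summing over the centers gives a preliminary growth bound. We will only need its exponent to be less than one.

**Lemma 2 (Sublinear growth).** *For $0<s\le t$, we have $G(t)\le(t/s)^{2/3}G(s)$.*

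The sharp exponent comes from the next inequality.

**Lemma 3 (A subadditive power).** *For $a,b\ge0$, we have $(a+b+\min\{a,b\})^\gamma\le a^\gamma+b^\gamma$.*

**The idealized case.** Suppose, for motivation, that each center is occupied by an immovable cluster and that $o$ is negligible. Lemma 1 and (3) then force every other cluster at time $s$ to have cost at least $s$. When two such clusters merge, the merge costs at most the smaller of their costs. By Lemma 3, the sum of $c(A)^\gamma$ over these clusters never increases. Each contributes at least $s^\gamma$, so their number decays like $s^{-\gamma}$.

On a general input, a center may be unoccupied, and its occupant may drift or be replaced. Losing even a small fixed factor at each time scale would change the exponent. We need an error that is summable over all scales.

## 5 From Local Merges to Final Cost

We find occupants for the centers by looking back from the final clustering. This yields the dimension-free bound. Packing then removes the dependence on $n$ in fixed dimension.

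### 5.1 Random leaders and the sharp growth rate

In each final cluster $F$, choose a *leader* $x\in F$ with probability $w_x/w_F$. The leaders are used only in the analysis. Call a cluster *free* if it contains no leader. For $s<T$, exactly $S(s)$ clusters of $\mathcal P_s$ are free. Their departure from the idealized case is measured by

$$
f(s)=\sum_{A\in\mathcal P_s\text{ free}}\big(1-u(A)/s\big)_+ .
$$

**Proposition 4 (Free clusters cover little).** *For $0<s<T$,*

$$
\mathbb E f(s)\le\frac{2\Phi}{s}+88\Big(\frac sT\Big)^{1/3}\frac{G(s)}{s}.
$$

Relative to the target rate $s^{-\gamma}$, the first term decays geometrically as $s$ doubles. The factor $(s/T)^{1/3}$ decays geometrically in the opposite direction. Both errors are therefore summable, and the idealized rate holds up to a constant.

**Theorem 5 (Tail bound for merge costs).** *For all $0<s\le t$,*

$$
S(t)\le C\,\frac{G(s)}{s}\Big(\frac st\Big)^{\gamma}.
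$$

Applying this at $s=\Phi/(n-k)$ gives the main result.

**Theorem 6 (Dimension-free approximation ratio).** *For every instance and all integers $1\le k<n$ and $0\le j<n-k$,*

$$
\mathrm{Ward}_{k+j}\le C\Big(\frac{n-k}{j+1}\Big)^{\alpha}\mathrm{OPT}_k .
$$

*In particular, $\mathrm{Ward}_k\le C(n-k)^{\log_2(3/2)}\,\mathrm{OPT}_k$.*

Since $C$ does not depend on the dimension, the theorem also holds in any Hilbert space. It therefore covers kernel $k$-means.

### 5.2 Fixed dimension

Theorem 5 can be started at any time when $G$ is still of order $\Phi$. In fixed dimension, this remains true until time $\Phi/k$.

**Proposition 7 (Early merges are inexpensive).** *For instances in $\mathbb R^d$ and all $t>0$, we have $G(t)\le C_d(\Phi+kt)$.*

**Theorem 8 (Fixed-dimension approximation ratio).** *For every instance in $\mathbb R^d$ and all integers $1\le k<n$ and $0\le j<n-k$,*

$$
\mathrm{Ward}_{k+j}\le C_d\Big(1+\frac{k}{j+1}\Big)^{\alpha}\mathrm{OPT}_k .
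$$

The ratio is thus $O_d(k^\alpha)$ with no extra clusters. With $\lceil\varepsilon k\rceil$ extra clusters, $0<\varepsilon\le1$, it is $O_d(\varepsilon^{-\alpha})$.

## 6 Why the Exponent Cannot Be Lowered

Lemma 3 is an equality when $a=b$. The next family nearly attains this equality over many successive rounds of merges.

**Theorem 9 (Matching instances).** *Let $0<\eta\le1/10$. There is a dimension $d=O(\log(1/\eta))$ with the following property. For all integers $L\ge1$ and $j\ge0$, and $k=(j+1)2^L$, some instance of $n=2k$ points in $\mathbb R^d$ with integer weights satisfies*

$$
\mathrm{Ward}_{k+j}\ge\tfrac27\big(\tfrac32-\eta\big)^L\,\mathrm{OPT}_k
$$

*under every tie-breaking rule.*

Take $\eta=1/(10L)$. Bernoulli's inequality shows that the ratio is at least $\frac14(3/2)^L=\frac14((n-k)/(j+1))^\alpha$, which matches Theorem 6 for every $j$. Alternatively, hold $\eta$ fixed. The dimension is then fixed, and the exponent is $\log_2(3/2-\eta)$.

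**Corollary 10 (The worst case).**

1. *The supremum of $\mathrm{Ward}_k/\mathrm{OPT}_k$, over weighted instances $X$ with at most $n$ points and over $k<|X|$, is $\Theta(n^\alpha)$. Dimension $O(\log\log n)$ suffices for the lower bound.*
2. *The number $\alpha$ is the least $a$ such that Ward's method is an $O_d(k^a)$-approximation in every fixed dimension $d$.*

## 7 Conclusion

One exponent, $\log_2(3/2)$, governs how Ward's locally optimal merges accumulate error. It gives the exact order of the worst-case ratio in the number of distinct points. It is also the best exponent in $k$ that is valid in all fixed dimensions.

Two finer questions are not settled here. We do not determine the best exponent for an individual dimension $d$. Also, the matching instances use large multiplicities. If $n$ counts repeated observations separately, Theorem 6 still holds, but these instances give only the exponent $\log_6(3/2)\approx0.226$ in $n$.

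## Guide to the Appendices

Appendices A and B prove the dimension-free upper bound. Appendix C adds the argument for fixed dimension. Appendix D proves the lower bound and can be read on its own.

## A Local Inequalities

**Overview.** This appendix proves the three lemmas of Section 4.

### A.1 Proof of Lemma 1

Let $A_1,\dots,A_q$ be the clusters with positive coverage of $z$, and assume $q\ge1$. Write $w_i,\mu_i$ for their weights and centroids, and $W=\sum_iw_i$. A weighted sum of squared distances is minimized at the weighted mean. The pairwise formula for this minimum, followed by (1), gives

$$
\sum_iu_{A_i}(z)\ge\frac1W\sum_{i<l}w_iw_l\|\mu_i-\mu_l\|^2\ge\frac sW\sum_{i<l}(w_i+w_l)=(q-1)s .
$$

Hence $\sum_i(1-u_{A_i}(z)/s)\le1$. ∎

### A.2 Proof of Lemma 2

Let $s<T$. Summing Lemma 1 over $Z$ gives $\sum_{A\in\mathcal P_s}(1-u(A)/s)\le k$. By (3) and (4),

$$
sS(s)\le\sum_{A\in\mathcal P_s}u(A)\le2\big(G(s)-sS(s)\big).
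$$

Thus $sS(s)\le\frac23G(s)$. This also holds for $s\ge T$, where $S=0$. The function $G$ is positive and piecewise linear with derivative $S$, so integrating $(\log G)'\le2/(3s)$ proves the claim. ∎

### A.3 Proof of Lemma 3

The case $\min\{a,b\}=0$ is immediate. Otherwise, by symmetry and scaling, take $a\ge b=1$. The function $(a+2)^\gamma-a^\gamma$ is decreasing by concavity. At $a=1$ it equals $3^\gamma-1=1$. ∎

## B The Dimension-Free Bound

**Overview.** Section B.1 shows that most centers are isolated and that a leader's cluster stays near each of them. Section B.2 controls the potential $\sum c(A)^\gamma$ across time scales. Section B.3 integrates the resulting tail bound.

### B.1 Proof of Proposition 4

For $z\in Z$, let $f_z$ be the total coverage of $z$ by the free clusters of $\mathcal P_s$. Then $f(s)\le\sum_zf_z$. If $B\in\mathcal P_s$ contains a leader, Lemma 1 gives

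$$
f_z\le\min\{1,\ u_B(z)/s\}. \tag{5}
$$

**Matching centers to final clusters.** Say that a final cluster $F$ *captures* $z$ if $u_F(z)<T/2$. By Lemma 1, no center is captured twice.

Let $b$ be the number of final clusters with $h(F)>T/16$. By (4), $b\le16G(T)/T$. Each of the other $k-b$ final clusters has $u(F)\le T/8$ by (3), so it captures a center. There are only $k$ centers, so at most $b$ of these clusters capture more than one.

Call $F$ *regular* if $h(F)\le T/16$ and $F$ captures exactly one center, denoted $z_F$. There are at least $k-2b$ regular clusters, and their centers are distinct. The remaining centers contribute at most

$$
2b\le32\,G(T)/T \tag{6}
$$

to $\sum_zf_z$. None of these definitions depends on the leaders.

**The center of a regular cluster is isolated.** Fix a regular $F$, and write $z=z_F$ and $W=w_F$. We have $\|z-\mu_F\|^2\le T/(8W)$, while every other center $z'$ has $\|z'-\mu_F\|^2\ge T/(2W)$. Therefore

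$$
\|z'-z\|\ge D:=\sqrt{T/(8W)}\qquad\text{for all }z'\in Z\setminus\{z\}. \tag{7}
$$

Let $W'$ be the weight of the points $x\in F$ with $z_x\ne z$. By (3), $W'T/(2W)\le2h(F)$, so $W'/W\le4h(F)/T$.

The clusters of $\mathcal P_s$ inside $F$ partition $F$. Call such a cluster $B$ *central* if points with $z_x=z$ carry at least half its weight. The other clusters have total weight at most $2W'$. The leader of $F$ thus lies outside the central clusters with probability at most $8h(F)/T$.

**Central clusters stay near the center.** Let $B$ be central, and put $v=\sum_{x\in B}w_x\|z_x-\mu_B\|^2\le2h(B)$. Centrality gives $w_B\|z-\mu_B\|^2\le2v$. Hence

$$
\sum_{x\in B}w_x\|z_x-z\|^2\le2v+4v\le12h(B).
$$

By (7), $\|z_x-z\|\le\|z_x-z\|^2/D$ for every $x$. Together with Cauchy–Schwarz, this gives

$$
w_B\|\mu_B-z\|\le\sum_{x\in B}w_x\|x-z_x\|+\sum_{x\in B}w_x\|z_x-z\|\le\sqrt{w_B\,o(B)}+\frac{12h(B)}{D}.
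$$

Square, divide by $W$, and use $w_B\le W$ and $D^2W=T/8$:

$$
\frac{w_B}{W}\,u_B(z)\le2o(B)+\frac{48^2h(B)^2}{T}.
$$

The leader lies in $B$ with probability $w_B/W$. Put $H_F=\sum_{B\in\mathcal P_s,\,B\subseteq F}h(B)$. Applying (5) to the leader's cluster gives

$$
\mathbb Ef_z\le\frac{8h(F)}T+\min\Big\{1,\ \frac{2o(F)}s+\frac{48^2H_F^2}{sT}\Big\}
\le\frac{8h(F)}T+\frac{2o(F)}s+\frac{48H_F}{\sqrt{sT}} .
$$

The last step uses $\min\{1,a+y^2\}\le a+y$ for $a,y\ge0$.

**Summation.** Sum over regular clusters, use (4), and add (6):

$$
\mathbb Ef(s)\le\frac{2\Phi}s+\frac{40\,G(T)}T+\frac{48\,G(s)}{\sqrt{sT}}.
$$

Lemma 2 gives $G(T)/T\le(s/T)^{1/3}G(s)/s$. Since $s<T$, the same bound holds for $G(s)/\sqrt{sT}$. ∎

### B.2 Proof of Theorem 5

Write $s_0$ for the starting time in the statement. Since $S$ vanishes from $T$ onward, assume $s_0\le t<T$. Put $s_i=2^is_0$, and let $J$ be the largest index with $s_J<T$. For $0\le i\le J$, define

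$$
\Lambda_i=\max_{0\le l\le i}G(s_l)\,s_l^{\gamma-1},\qquad
\rho_i=\max\big\{2^{-i/3},\ (s_i/T)^{1/3}\big\}\le1 .
$$

We must show $S(t)\le C\Lambda_0t^{-\gamma}$. Two geometric series give

$$
\sum_{i=0}^J\rho_i^{1/4}\le\sum_{i=0}^J\big(2^{-i/12}+2^{-(J-i)/12}\big)\le C. \tag{8}
$$

For $s<T$, define the potential

$$
\Psi(s)=\sum_{A\in\mathcal P_s\text{ free}}c(A)^\gamma .
$$

It depends on the leaders, whereas $S$, $G$ and $\Lambda_i$ do not. Hölder's inequality and $S(s_0)\le G(s_0)/s_0$ give

$$
\Psi(s_0)\le S(s_0)^{1-\gamma}G(s_0)^\gamma\le\Lambda_0. \tag{9}
$$

**Step 1: few free clusters have small cost.** Let $s\in[s_i,2s_i]$ with $s<T$. Since $\Phi\le G(s_0)$ and $1-\gamma>1/3$,

$$
\Phi/s\le2^{-i(1-\gamma)}\Lambda_0s_i^{-\gamma}\le\rho_i\Lambda_is_i^{-\gamma}.
$$

Also $G(s)/s\le\Lambda_is_i^{-\gamma}$ and $(s/T)^{1/3}\le2\rho_i$. Proposition 4 therefore yields $\mathbb Ef(s)\le C\rho_i\Lambda_is_i^{-\gamma}$.

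For $0<\varepsilon\le1/2$, let $N_\varepsilon(s)$ count the free $A\in\mathcal P_s$ with $c(A)<(1-\varepsilon)s$. At most $16\Phi/(\varepsilon^2s)$ of them have $o(A)>\varepsilon^2s/16$. For each of the others, (3) gives

$$
\sqrt{u(A)/s}\le\sqrt{1-\varepsilon}+\varepsilon/4\le1-\varepsilon/4,
$$

so it contributes at least $\varepsilon/4$ to $f(s)$. Consequently,

$$
\mathbb EN_\varepsilon(s)\le\frac{16\Phi}{\varepsilon^2s}+\frac{4\,\mathbb Ef(s)}{\varepsilon}\le C\varepsilon^{-2}\rho_i\Lambda_is_i^{-\gamma}. \tag{10}
$$

**Step 2: the potential changes little over one scale.** Fix $i<J$. Put $q=\lceil2\rho_i^{-1/4}\rceil$ and $\varepsilon=1/q$. Divide $[s_i,s_{i+1}]$ into $q$ equal intervals. Let $[s,s']$ be one of them, so that $s'\le(1+\varepsilon)s$.

Within this interval we use modified costs. For a free $A\in\mathcal P_s$, set $\tilde c(A)=\max\{c(A),(1-\varepsilon)s\}$. Replacing $c$ by $\tilde c$ raises the potential by at most $s^\gamma N_\varepsilon(s)$. When two free clusters merge at cost $\tau\in(s,s']$, set

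$$
\tilde c(A\cup B)=\tilde c(A)+\tilde c(B)+\tau .
$$

By induction, every free cluster in the interval has $\tilde c\ge c$ and $\tilde c\ge(1-\varepsilon)s$. In particular,

$$
\tau\le\min\{\tilde c(A),\tilde c(B)\}+2\varepsilon s,\qquad \tilde c(A)+\tilde c(B)\ge s .
$$

The derivative of $y^\gamma$ is at most $s^{\gamma-1}$ for $y\ge s$. Lemma 3 thus gives

$$
\tilde c(A\cup B)^\gamma\le\tilde c(A)^\gamma+\tilde c(B)^\gamma+2\varepsilon s^\gamma .
$$

A merge involving a leader only removes a term from the potential. It follows that

$$
\Psi(s')\le\Psi(s)+s^\gamma N_\varepsilon(s)+2\varepsilon s^\gamma\big(S(s)-S(s')\big).
$$

Sum over the $q$ intervals and take expectations. Using (10) and $s_i^\gamma S(s_i)\le\Lambda_i$, we obtain

$$
\mathbb E\Psi(s_{i+1})-\mathbb E\Psi(s_i)\le C\big(q^3\rho_i+q^{-1}\big)\Lambda_i\le C\rho_i^{1/4}\Lambda_i. \tag{11}
$$

**Step 3: closing the recursion.** There are $S(s_i)$ free clusters at time $s_i$. All but $N_{1/2}(s_i)$ of them contribute at least $s_i^\gamma/2$ to $\Psi(s_i)$. Hence

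$$
s_i^\gamma S(s_i)\le2\Psi(s_i)+s_i^\gamma N_{1/2}(s_i).
$$

Take expectations and apply (9)–(11). For an absolute constant $C_0$ and all $i\le J$,

$$
s_i^\gamma S(s_i)\le U_i:=2\Lambda_0+C_0\sum_{l=0}^{i}\rho_l^{1/4}\Lambda_l .
$$

The sequence $U_i$ is nondecreasing and $S$ is nonincreasing. For $i<J$, therefore,

$$
G(s_{i+1})\le G(s_0)+\sum_{l=0}^is_lS(s_l)\le\Lambda_0s_0^{1-\gamma}+U_i\sum_{l=0}^is_l^{1-\gamma}\le CU_i\,s_{i+1}^{1-\gamma}.
$$

This gives $\Lambda_{i+1}\le CU_i$, and hence $U_{i+1}\le(1+C\rho_{i+1}^{1/4})U_i$. Since $U_0\le C\Lambda_0$, (8) implies $U_i\le C\Lambda_0$ for all $i\le J$.

Finally, choose $i$ with $s_i\le t<2s_i$. Then $S(t)\le S(s_i)\le C\Lambda_0t^{-\gamma}$. ∎

### B.3 Proof of Theorem 6

We prove a form that will also give Theorem 8. Suppose that $M,K>0$ and that $s=\Phi/M$ satisfies $G(s)\le K\Phi$. Let $C_1$ be the constant of Theorem 5. Then $S(t)\le C_1KM(s/t)^\gamma$ for $t\ge s$.

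Because $S$ is integer-valued, $(S(t)-j)_+$ vanishes for $t>\max\{s,t^*\}$, where $t^*=s\,(C_1KM/(j+1))^{1/\gamma}$. By (4) and $\alpha=(1-\gamma)/\gamma$,

$$
\mathrm{Ward}_{k+j}\le G(s)+\int_0^{t^*}C_1KM\Big(\frac st\Big)^\gamma dt
\le K\Phi+\frac{(C_1K)^{1+\alpha}}{1-\gamma}\Big(\frac M{j+1}\Big)^\alpha\Phi. \tag{12}
$$

Take $M=n-k$. Since $S\le M$, we may take $K=2$. As $M\ge j+1$, the theorem follows. ∎

## C The Fixed-Dimension Bound

**Overview.** Section C.1 shows that most of a cluster's weight lies within a bounded number of radii of its centroid. Section C.2 uses this to charge all but $O_d(k)$ clusters to the optimal cost.

For $A\in\mathcal P_t$, define its *radius* as $r_A=\sqrt{t/w_A}$. By (1), distinct clusters satisfy $\|\mu_A-\mu_B\|^2>r_A^2+r_B^2$. The closed balls of radius $r_A/2$ about the centroids are therefore disjoint. Comparing volumes gives:

> **Packing bound.** At most $(1+2R/r)^d$ clusters of $\mathcal P_t$ with radius at least $r$ have their centroid in a given ball of radius $R$.

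### C.1 Clusters are localized

**Lemma 11.** *Every $A\in\mathcal P_t$ satisfies $\sum_{x\in A}w_x\|x-\mu_A\|^{3/2}\le C_d\,w_Ar_A^{3/2}$.*

*Proof.* Rescale weights and coordinates, and translate, so that $w_A=t=1$ and $\mu_A=0$. Put

$$
M=1+\sum_{x\in A}w_x\|x\|^{3/2},\qquad V(s)=\sum_{B\in\mathcal P_s,\,B\subseteq A}w_B^{1/4}\quad(0<s\le1).
$$

We bound each of these in terms of the other.

The gradient of $\varphi(y)=\|y\|^{3/2}$ is $\frac12$-Hölder, so

$$
\varphi(y+\xi)\le\varphi(y)+\langle\nabla\varphi(y),\xi\rangle+C\|\xi\|^{3/2}.
$$

Undo the merges inside $A$ in reverse order. The sum $\sum_Bw_B\varphi(\mu_B)$ over the current parts of $A$ goes from $0$ to $M-1$.

Consider a merge of cost $\tau$ between $B$ and $B'$, with $w_B\le w_{B'}$ and centroid distance $D$. Let $\xi,\xi'$ be the displacements of their centroids from that of the union. By (1),

$$
w_B\xi+w_{B'}\xi'=0,\qquad w_B\|\xi\|=w_{B'}\|\xi'\|=\tau/D,\qquad \|\xi\|,\|\xi'\|\le D,\qquad D^2\ge\tau/w_B.
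$$

The linear terms cancel, so undoing the merge raises the sum by at most $C\tau D^{-1/2}\le C\tau^{3/4}w_B^{1/4}$.

By concavity, performing the same merge lowers the sum of fourth roots of the weights by at least $\frac34w_B^{1/4}$. Thus the total of $\frac34w_B^{1/4}$ over merges inside $A$ of cost above $s$ is at most $V(s)$. Writing $\tau^{3/4}=\frac34\int_0^\tau s^{-1/4}ds$ and summing over merges gives

$$
M\le1+C\int_0^1V(s)\,s^{-1/4}\,ds. \tag{13}
$$

Now fix $s$ and put $Y=Ms^{-3/4}\ge1$. For $w\in\{1,\frac12,\frac14,\dots\}$, let $n_w$ count the clusters of $\mathcal P_s$ inside $A$ with weight in $(w/2,w]$. Their radii are at least $r=\sqrt{s/w}$.

For $\lambda\ge1$, at most $(3\lambda)^d$ of their centroids lie within $\lambda r$ of the origin. Jensen's inequality gives $\sum_Bw_B\|\mu_B\|^{3/2}\le M$, so at most $2Yw^{-1/4}\lambda^{-3/2}$ lie farther away. Choosing $\lambda=(Yw^{-1/4})^{1/(d+3/2)}$ yields

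$$
n_w\le C_d\,(Yw^{-1/4})^a,\qquad a=\frac d{d+3/2}<1 .
$$

Hence $V(s)\le\sum_wn_ww^{1/4}\le C_dY^a$. Substitute this into (13). Since $\frac14+\frac{3a}4<1$, the integral converges, and $M\le1+C_dM^a$. Thus $M\le C_d$. ∎

### C.2 Proof of Proposition 7

Fix a small $\delta=\delta(d)\in(0,1/4)$, specified below. By Lemma 11 and Markov's inequality, there is $R=R(d,\delta)$ such that all but a $\delta$ fraction of the weight of any $A\in\mathcal P_t$ lies within $Rr_A$ of $\mu_A$. Call these points the *core* of $A$.

Call $A$ *exposed* if its core points with $\|x-z_x\|>\delta r_A$ have weight more than $\delta w_A$.

**At most $C_dk$ clusters are not exposed.** Let $A$ be such a cluster, and write $r=r_A$. The set $A'$ of core points with $\|x-z_x\|\le\delta r$ has weight at least $(1-2\delta)w_A$. Fix $x_0\in A'$ and put $z=z_{x_0}$.

Suppose first that $\|z_x-z\|\le r/8$ for every $x\in A'$. Average $\|x-z\|$ over $A$. On $A\setminus A'$, use $\|x-z\|\le\|x-\mu_A\|+\|\mu_A-z\|$, Hölder's inequality and Lemma 11. This gives

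$$
\|\mu_A-z\|\le(\tfrac18+\delta)r+C_d\,\delta^{1/3}r+2\delta\|\mu_A-z\|,
$$

with $C_d$ independent of $\delta$. Choose $\delta$ so small that this forces $\|\mu_A-z\|\le r/2$. The half-radius balls are disjoint, so at most $k$ clusters are of this type.

Otherwise there are two centers $z,z'$ within $(R+1)r$ of $\mu_A$ with $\|z-z'\|>r/8$. Fix, once for all clusters, a farthest-first ordering of $Z$. Let $\ell_i$ be the distance from the $i$th center to the preceding ones, so that $\infty=\ell_1\ge\ell_2\ge\cdots$.

The centers with $\ell_i\ge r/16$ form a prefix, and every center is at distance less than $r/16$ from this prefix. The nearest prefix points to $z$ and $z'$ are therefore distinct. The later of them, with index $i$, lies within $(R+2)r$ of $\mu_A$ and satisfies

$$
r/16\le\ell_i\le2(R+2)r .
$$

Assign $A$ to $i$. Every cluster assigned to $i$ has radius at least $\ell_i/(2R+4)$, and its centroid is within $16(R+2)\ell_i$ of the $i$th center. By the packing bound, each index receives at most $C_d$ clusters.

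**Exposed clusters are charged to the optimum.** Partition $X\setminus Z$ into *cells*. For each integer $i$ and each half-open cube of the grid with side $2^i$, one cell consists of the points in that cube with $2^i\le\|x-z_x\|<2^{i+1}$.

Let $A$ be exposed, and consider its core points with $\|x-z_x\|>\delta r_A$. Their distances to $Z$ differ by at most $2Rr_A$, so only $C_d$ values of $i$ occur. Each has $2^i>\delta r_A/2$, so the core meets only $C_d$ cubes of that size. Some cell of side greater than $\delta r_A/2$ therefore contains core points of $A$ with weight at least $w_A/C_d$. Assign $A$ to such a cell.

Fix a cell with side $\ell$ and weight $W$, and put $r_0=2\ell/\delta$. The clusters assigned to it have radius below $r_0$, and their centroids lie in a ball of radius $C_dr_0$. For an integer $p\ge0$, consider those with radius in $[2^{-p-1}r_0,2^{-p}r_0)$ at time $t$. Their number has two bounds:

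- By packing, it is at most $Q_p=C_d2^{pd}$.
- Each has weight above $4^pt/r_0^2$, and they use disjoint parts of the cell. Their number is therefore at most $\tau_p/t$, where $\tau_p=C_d4^{-p}W\ell^2$. In particular, there are none when $t>\tau_p$.

The total over all times and all $p$ is at most

$$
\sum_{p\ge0}\int_0^{\tau_p}\min\{Q_p,\tau_p/t\}\,dt=\sum_{p\ge0}\tau_p(1+\ln Q_p)\le C_dW\ell^2 .
$$

The cell contributes at least $W\ell^2$ to $\Phi$. Summing over cells, the number of exposed clusters has integral at most $C_d\Phi$ over $(0,\infty)$.

Combining the two counts gives $G(t)\le\Phi+\int_0^t|\mathcal P_s|\,ds\le C_d(\Phi+kt)$. ∎

### C.3 Proof of Theorem 8

Proposition 7 gives $G(\Phi/k)\le C_d\Phi$. Apply (12) with $M=k$ and $K=C_d$. ∎

## D The Lower-Bound Construction

**Overview.** This appendix proves Theorem 9. As in Großwendt et al. (2019), each light point has a nearby heavy point, yet the light points merge only with one another. We cycle through the coordinates so that the dimension does not grow with the number of rounds.

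### D.1 The instance

Put $\beta=\frac32-\eta$ and $\lambda=\sqrt\beta$. Let $d$ be the least integer with $b:=\lambda^d\ge1+2/\eta$. Then $d=O(\log(1/\eta))$, $b\ge21$ and $\lambda>1.18$. For $l\in\mathbb Z$, let $e_l$ be the standard basis vector indexed by $l\bmod d$.

First take $j=0$. For each $\sigma\in\{\pm1\}^L$, include a light point $x_\sigma$ of weight $1$ and a heavy point $y_\sigma$ of weight $W=\lceil3^L/\eta\rceil$, where

$$
x_\sigma=\sum_{l=1}^L\sigma_l\lambda^le_l,\qquad y_\sigma=x_\sigma+\sum_{l=1-d}^0\lambda^le_l .
$$

Using the $k=2^L$ heavy points as centers gives

$$
\mathrm{OPT}_k\le2^L\frac{\beta}{\beta-1}\le\frac72\,2^L. \tag{14}
$$

A *level-$i$ block* is a set of light points that agree in $\sigma_{i+1},\dots,\sigma_L$, with the other signs unrestricted. It has weight $2^i$ and centroid $\sum_{l>i}\sigma_l\lambda^le_l$. Two level-$i$ blocks are *siblings* if their signs differ only in $\sigma_{i+1}$. By (1), merging siblings costs $\tau_i=(2\beta)^{i+1}$.

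### D.2 Every other merge is more expensive

Put $\theta=1-\frac1{b-1}\ge0.95$. Consider a finite sum $\sum_la_l\lambda^l$ over one residue class modulo $d$. Suppose its highest nonzero coefficient $a_{l^*}$ is also largest in absolute value. Summing a geometric series gives

$$
\Big|\sum_la_l\lambda^l\Big|\ge\theta\,|a_{l^*}|\,\lambda^{l^*}. \tag{15}
$$

Fix $0\le i<L$. Consider the partition into level-$i$ blocks and heavy singletons.

**Two blocks that are not siblings.** Their centroid difference has coefficients in $\{0,\pm2\}$, and its highest nonzero index is at least $i+2$. By (15), their distance is at least $2\theta\lambda^{i+2}>2\lambda^{i+1}$. Their merge costs more than $\tau_i$.

**Two heavy points.** By (15), their distance is at least $2\theta\lambda>2$. Their merge costs more than $2W>\tau_i$.

**A block and a heavy point.** The difference has coefficients in $\{0,\pm2\}$ at indices above $i$, and coefficients $\pm1$ at indices $1-d,\dots,i$. For each $l\in\{i-d+1,\dots,i\}$, (15) shows that coordinate $l\bmod d$ has absolute value at least $\theta\lambda^l$. The squared distance is therefore at least

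$$
\theta^2\sum_{l=i-d+1}^i\beta^l=\frac{\theta^2(1-b^{-2})}{\beta-1}\,\beta^{i+1}.
$$

Here

$$
\theta^2(1-b^{-2})=\frac{b^3-3b^2+4}{b^2(b-1)}\ge1-\frac2{b-1}\ge1-\eta,
\qquad
\frac{1-\eta}{\beta-1}=\frac{2(1-\eta)}{1-2\eta}>2(1+\eta).
$$

The weight factor in (1) is $2^i/(1+2^i/W)\ge2^i/(1+\eta)$. This merge also costs more than $2^{i+1}\beta^{i+1}=\tau_i$.

At $i=0$, these bounds also show that the $2^{L+1}$ points are distinct.

### D.3 The resulting run

Suppose the method has reached the partition into level-$i$ blocks and heavy singletons. Sibling pairs cost $\tau_i$, and every other pair costs strictly more. By (2), after a sibling merge every pair involving the new cluster again costs strictly more than $\tau_i$. The method therefore merges all sibling pairs, in some order, before any other pair.

By induction it reaches level $L$, which has $k+1$ clusters. The last of these merges alone costs $\tau_{L-1}=(2\beta)^L$. With (14), this gives $\mathrm{Ward}_k\ge\frac27\beta^L\,\mathrm{OPT}_k$.

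For general $j$, take $j+1$ copies, placed so far apart that every merge between copies costs more than $\tau_{L-1}$. The same induction reaches level $L$ in every copy, leaving $k+j+1$ clusters. Thus $\mathrm{Ward}_{k+j}\ge(j+1)(2\beta)^L$, while $\mathrm{OPT}_k\le\frac72(j+1)2^L$. ∎
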